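# THE EXACT COST OF EFFECTIVE SPARSITY WHEN BINS ARE LEARNED FROM THE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many error bounds reduce to a weighted sum of the errors of empirical cell probabilities. A recent bound lets the weights depend on the sample and charges for their *effective sparsity* $s$, but requires fixed cells. We ask what effective sparsity costs when the cells are learned too. For bins of a real-valued score with any continuous distribution, we determine the cost up to a vanishing additive error. The worst squared deviation, normalized by the sample size $n$ and the Euclidean norm of the weights, is
$$2\ln\ln u+3\ln\ln\ln u-\ln\pi+o(1),\qquad u=\min\{s,n\}.$$
This holds simultaneously for all large $s$, and *no term depends on the confidence level*. For unrestricted weights the quantity is the square variation of the empirical process. We also find its limit law: the fluctuations have order $1/\ln n$ and are totally skewed stable of index one. Earlier results gave the order of the leading term and, for partial sums, its constant.

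## 1 INTRODUCTION

A common way to analyze a model is to divide the data space into cells and compare their probabilities $\boldsymbol p$ with their frequencies $\hat{\boldsymbol p}$ in $n$ i.i.d. samples. The resulting error is $\sum_i f_i(p_i-\hat p_i)$, where the weights $f_i$ may depend on the sample. Anonymous (2026) describes the weights, after subtracting a center $c$, by their magnitude and effective sparsity,
$$B=\Big(\sum_i(f_i-c)^2\Big)^{1/2},\qquad s(f;c)=\frac{(\sum_i|f_i-c|)^2}{\sum_i(f_i-c)^2}.\tag{1}$$
That work bounds the error on observed cells by $O(B\sqrt{s/n})$. Its cells must be chosen independently of the data.

For such cells the factor $\sqrt s$ is unnecessary. It is removed by Cauchy–Schwarz and the standard bound $\|\boldsymbol p-\hat{\boldsymbol p}\|_2\le(1+\sqrt{\ln(1/\delta)})/\sqrt n$. This argument fails when the cells are fitted to the sample, as in adaptive binning of a confidence score. *What does effective sparsity cost when both the cells and the weights are learned?*

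Our first contribution answers this question for bins on the line. The optimal multiplier of $B/\sqrt n$ is $\sqrt{a(s\wedge n)+o(1)}$, where
$$a(u)=2\ln\ln u+3\ln\ln\ln u-\ln\pi.\tag{2}$$
The upper bound holds for every distribution and can be evaluated at the realized sparsity. Every continuous distribution attains it.

Our second contribution is a limit law for the worst case over all bins and weights. This is the square variation of the empirical process, which Qian (1998) showed to have order $\ln\ln n$. We prove that it concentrates in a window of width $1/\ln n$, with a stable limit.

**Roadmap.** Section 2 reviews earlier results, Section 3 states the theorems, and Section 4 applies them to generalization. The appendices prove the theorems.

**Notations.** We write $|J|$ for the length of an interval, $x\wedge y$ and $x\vee y$ for minimum and maximum, and $x_+=x\vee0$. A *dyadic* number is one of $1,\frac12,\frac14,\dots$. The letter $C$ denotes absolute constants that may change between lines.

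## 2 RELATED WORK

**Discrete distribution estimation.** Kawaguchi et al. (2022) and Anonymous (2026) treat data-dependent weights on fixed cells. The latter argument rests on an $\ell_\infty$ estimate, a subject developed by Kontorovich & Painsky (2025) and Cohen et al. (2026). Lugosi & Nobel (1996) control learned partitions in $\ell_1$ through their size and growth function.

**Square variation.** Dudley (1997) showed that the $p$-variation of the empirical process is bounded in probability exactly when $p>2$, and Qian (1998) found its order at $p=2$. Taylor (1972) found the exact variation gauge of Brownian motion. The picture of rare, unusually large increments accumulating over many scales goes back to that work. The closest result to ours is the first-order law $2N\ln\ln N$ for partial sums (Lewko & Lewko, 2015), whose lower bound starts our proof. We know of no earlier lower-order term or limit law for these square variations.

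**Extremes of standardized increments.** For standard Gaussian partial sums $S_k$, the theorem of Darling & Erdős (1956) centers $\max_{k\le n}S_k^2/k$ at $2\ln\ln n+\ln\ln\ln n-\ln\pi$, with Gumbel fluctuations of order one. Siegmund & Venkatraman (1995), Chan & Lai (2006) and Kabluchko (2007) study the largest standardized increment. We combine their tail estimate with a dyadic superadditivity argument of the kind used in Euclidean optimization (Steele, 1997).

## 3 DISTRIBUTION ESTIMATION WITH LEARNED BINS

Draw $n$ i.i.d. samples from a distribution $P$ on $\mathbb R$. A *binning* is a finite partition of $\mathbb R$ into intervals. For $1\le s\le\infty$, define
$$V_n(s)=\sup\frac{n\big(\sum_i f_i(p_i-\hat p_i)\big)^2}{B^2},$$
where the supremum is over all binnings, weights and centers with $B>0$ and $s(f;c)\le s$. Let $V_n^{\rm bin}(s)$ be the supremum of $n\|\boldsymbol p-\hat{\boldsymbol p}\|_2^2$ over binnings with at most $s$ bins. Then $V_n^{\rm bin}(s)\le V_n(s)$, with equality at $s=\infty$.

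**Theorem 3.1 (Exact cost of effective sparsity).** *For all $\eta,\delta\in(0,1)$ there is $u_0=u_0(\eta,\delta)$ with the following property. If $P$ is continuous and $n\ge u_0$, then with probability at least $1-\delta$, simultaneously for all $s\in[u_0,\infty]$,*
$$a(s\wedge n)-\eta\ \le\ V_n^{\rm bin}(s)\ \le\ V_n(s)\ \le\ a(s\wedge n)+\eta.\tag{3}$$
*The upper bound holds for arbitrary $P$.*

Thus effective sparsity $s$ costs the same as a budget of $s$ bins, however many bins carry nonzero weight. A first-order law could not distinguish $s$ from $s^2$. The expansion does, because $a(s^\gamma)-a(s)\to2\ln\gamma$.

Let $\mathbb T$ be the set of observed bins. Applying the theorem to the weights $(f_i-c)\mathbf 1\{i\in\mathbb T\}$ with center zero separates the unseen bins.

**Corollary 3.1 (Observed bins).** *Let $P$ be arbitrary and $n\ge u_0$. With probability at least $1-\delta$, every binning, weight vector and center satisfy*
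$$\sum_i f_i(p_i-\hat p_i)\le B\sqrt{\frac{a(s\vee u_0)+\eta}{n}}+\sum_{k\notin\mathbb T}(f_k-c)p_k,$$
*where $B$ and $s$ are given by (1) with sums over $\mathbb T$, and $s=0$ if $B=0$.*

The confidence level enters only through $u_0$. The next theorem finds the scale at which randomness reappears.

**Theorem 3.2 (Limit law).** *Let $P$ be continuous, and let $\Lambda$ have the totally skewed $1$-stable law with $\mathbb Ee^{-\sigma\Lambda}=\sigma^{2\sigma}$ for $\sigma>0$. Then*
$$(\ln n)\big(V_n(\infty)-\operatorname{med}V_n(\infty)\big)\ \Longrightarrow\ \Lambda-\operatorname{med}\Lambda,$$
*and $\operatorname{med}V_n(\infty)=a(n)+o(1)$.*

**Remark 3.1 (Idea of the proof).** Suppose that short bins already earn $\theta$ per unit of probability. A longer bin is then useful only if its squared standardized error exceeds $\theta$. Such bins raise the value, per unit of logarithmic scale, at the rate
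$$\rho(\theta)=\theta^{3/2}e^{-\theta/2}/\sqrt{2\pi}.\tag{4}$$
Solving $\theta'=\rho(\theta)$ up to time $\ln u$ gives (2). The largest useful bins have probability of order $1/\ln n$, and their gains are the jumps of the stable law.

## 4 ERROR BOUNDS VIA ROBUSTNESS

### 4.1 Setup

We use the framework of Xu & Mannor (2012) and Than et al. (2025). A model $\boldsymbol h$ with bounded loss $\ell$ is trained on $n$ i.i.d. samples $\boldsymbol D$ from $P$. Its population and empirical losses are $F(P,\boldsymbol h)$ and $F(\boldsymbol D,\boldsymbol h)$.

Fix a real-valued score on the data space. Let the regions $\mathcal Z_i$ be preimages of bins of this score, each of positive probability. Put
$$f_i=\mathbb E[\ell(\boldsymbol h,\boldsymbol z)\mid\boldsymbol z\in\mathcal Z_i],\qquad \bar\epsilon(\boldsymbol h)=\frac1n\sum_i\sum_{\boldsymbol z'\in\boldsymbol D\cap\mathcal Z_i}\mathbb E\big[|\ell(\boldsymbol h,\boldsymbol z)-\ell(\boldsymbol h,\boldsymbol z')|\ \big|\ \boldsymbol z\in\mathcal Z_i\big].$$

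### 4.2 Main bound

**Theorem 4.1 (Learned regions).** *For $n\ge u_0$, with probability at least $1-\delta$, all models, binnings and centers satisfy*
$$F(P,\boldsymbol h)-F(\boldsymbol D,\boldsymbol h)\le\bar\epsilon(\boldsymbol h)+B\sqrt{\frac{a\big((s(f;c)\vee u_0)\wedge n\big)+\eta}{n}}.$$

*Proof.* As in Anonymous (2026), write the gap as
$$\sum_if_i(p_i-\hat p_i)+\frac1n\sum_i\sum_{\boldsymbol z'\in\boldsymbol D\cap\mathcal Z_i}\big(f_i-\ell(\boldsymbol h,\boldsymbol z')\big).$$
The second term is at most $\bar\epsilon(\boldsymbol h)$. Theorem 3.1, applied to the law of the score, bounds the first. □

The number of regions and their boundaries may therefore be tuned on $\boldsymbol D$.

## 5 CONCLUSION

Effective sparsity measures the cost of choosing bins from the data. We computed this cost through its constant term and found the limit law in the unrestricted case.

The results are asymptotic, and we do not compute $u_0$. The score must be fixed in advance. Theorem 3.2 is centered at the median, which we locate only to within $o(1)$.

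## A PROOFS FOR LEARNED BINS

Both theorems follow from a result about processes with independent increments. Let $Z$ be either standard Brownian motion or a compensated Poisson process of rate one. For $\lambda\ge1$, put
$$Z_\lambda(x)=\lambda^{-1/2}Z(\lambda x),\qquad L=\ln\lambda.$$
Write $Z_\lambda(J)$ for the increment over $J=(x,y]$. A *family* is a finite collection of disjoint intervals. In the Brownian model only, we require their lengths to be at least $1/\lambda$. Define
$$Q_\lambda(I)=\sup_{\text{families in }I}\ \sum_JZ_\lambda(J)^2,\qquad Q_\lambda=Q_\lambda((0,1]),\qquad v(\lambda)=\mathbb EQ_\lambda.$$
Define $Q_{\lambda,\zeta}$ like $Q_\lambda$, with $Z_\lambda(J)+\zeta|J|$ in place of $Z_\lambda(J)$.

**Theorem A.1.** *In both models, as $\lambda\to\infty$:*

*(i) $v(\lambda)=a(\lambda)+o(1)$.*

*(ii) For each fixed $A$, with probability $1-O(L^{-1/10})$,*
$$|Q_\lambda-v(\lambda)|\le L^{-1/2},\qquad\sup_{|\zeta|\le A}|Q_{\lambda,\zeta}-Q_\lambda|\le L^{-11/10}.$$

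*(iii) There are constants $b_\lambda$ such that $L(Q_\lambda-b_\lambda)\Rightarrow\Lambda$.*

By the quantile transform, $V_n$ and $V_n^{\rm bin}$ are at most their values for a uniform sample on $(0,1)$, with equality when $P$ is continuous. We therefore take $P$ uniform. Moving endpoints slightly shows that half-open intervals suffice. With $\nu(J)=\sqrt n(\hat P(J)-|J|)$,
$$\sqrt{V_n(s)}=\sup\Big\{\sum_ig_i\nu(J_i):\ J_i\text{ disjoint},\ \|g\|_2=1,\ \|g\|_1\le\sqrt s\Big\}.\tag{5}$$

*Proof of Theorem 3.2.* Use the Poisson model with $\lambda=n$, and let $T$ be its $(n+1)$-st arrival time. The first $n$ arrivals divided by $T$ form an ordered uniform sample.

For a signed measure $\xi$, define the seminorm $\|\xi\|=\sup(\sum_J\xi(J)^2)^{1/2}$, taken over families. Rescaling time by $T/n$ gives
$$V_n(\infty)=\big\|\xi|_{(0,T/n)}\big\|^2,\qquad \xi(J)=Z_n(J)+\zeta|J|,\qquad\zeta=\sqrt n\,(T-n)/T=O_P(1).$$

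With probability tending to one, $T/n$ lies in $I_0=(1-n^{-1/3},1+n^{-1/3}]$. Replacing $(0,T/n)$ by $(0,1]$ then changes the seminorm by at most $Q_n(I_0)^{1/2}+|\zeta||I_0|$. This is $O_P(n^{-1/7})$, because $\mathbb EQ_n(I_0)=|I_0|\,v(n|I_0|)$.

Parts (i) and (ii) now give
$$V_n(\infty)=Q_n+o_P(1/\ln n)=a(n)+o_P(1).\tag{6}$$
Part (iii) gives the limit law. We may center at the medians because $\Lambda$ has a positive density. □

*Proof of Theorem 3.1.* Fix a Brownian motion $W$ and its bridge $W^\circ(J)=W(J)-|J|W(1)$. Let $Q^\circ_\lambda$ be the supremum of $\sum_JW^\circ(J)^2$ over disjoint intervals of length at least $1/\lambda$.

Apply (i), (ii) and Borel–Cantelli along $\lambda_j=\exp(j^{20})$, for each integer $A$. Since $Q_\lambda^\circ$ increases with $\lambda$ and $a(\lambda_{j+1})-a(\lambda_j)\to0$, we obtain $Q^\circ_\lambda-a(\lambda)\to0$ almost surely.

Define $V^\circ$ and $V^{\circ,\rm bin}$ with $W^\circ$ in place of $\nu$. A family of at most $s/3$ intervals extends to a partition with at most $s$ bins when $s\ge3$. Hence
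$$Q^\circ_{s/3}\le V^{\circ,\rm bin}(s)\le V^\circ(s).$$
For the reverse direction, take $\lambda=s(\ln s)^4$. By Lévy's modulus of continuity, intervals shorter than $1/\lambda$ contribute $O(\sqrt{s\ln\lambda/\lambda})$ to (5). Thus
$$\sqrt{V^\circ(s)}\le\sqrt{Q^\circ_\lambda}+O\big((\ln s)^{-3/2}\big).$$
Both $V^\circ(s)$ and $V^{\circ,\rm bin}(s)$ therefore equal $a(s)+o(1)$ almost surely.

By Komlós et al. (1975–76), $\nu$ can be coupled to a bridge so that $\sup_J|\nu(J)-W^\circ(J)|\le C\ln n/\sqrt n$ with probability tending to one. For $s\le s_n=n/(\ln n)^4$, this replacement changes the square root of either supremum by at most $C/\ln n$. The suprema are $O_P(\ln\ln n)$ in this range, so (3) follows there.

For $s>s_n$, use $V_n^{\rm bin}(s_n)\le V_n^{\rm bin}(s)\le V_n(s)\le V_n(\infty)$, together with (6) and $a(n)-a(s_n)\to0$. □

## B PROOF OF THEOREM A.1

### B.1 Gaussian estimates

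Let $W$ be a two-sided Brownian motion and $X(J)=W(J)/\sqrt{|J|}$. Identify $(x,x+y]$ with the point $(x,y)$. We use the following Pickands-type estimate (Chan & Lai, 2006; see Kabluchko, 2007, for this field). If $\mathcal K$ is a finite union of compact polygons in $\{y>0\}$, then as $\theta\to\infty$,
$$\Pr\Big(\sup_{\mathcal K}X>\sqrt\theta\Big)\sim\frac{\rho(\theta)}4\int_{\mathcal K}\frac{dx\,dy}{y^2}.\tag{7}$$
Define
$$M(x,t)=\sup_{J\subset(x-t,x+t],\ |J|\ge t/2}X(J)^2,\qquad Y_\varepsilon(I)=\sup_{J\subset I,\ |J|\ge\varepsilon}\big(W(J)^2-\theta|J|\big)_+.$$

**Lemma B.1.** *Fix an interval $I\subset(0,1]$ and $0<\varepsilon<|I|$, and let $\theta\to\infty$.*

*(a) Uniformly in $x$ and $t\le1$, and for $q\in\{\frac12,1,2\}$,*
$$\Pr(M(x,t)>\theta)+\mathbb E(M(x,t)-\theta)_+^q\le C\rho(\theta).$$
*The probability that $X(J)^2>\theta$ for some $J\subset(0,1]$ with $|J|\ge t$ is at most $C\rho(\theta)/t$. Also $\mathbb EY_\varepsilon(I)^2\le C\rho(\theta)$.*

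*(b) The probability that two disjoint intervals in $(0,1]$, of length at least $\varepsilon$, both have $X^2>\theta-1$ is $o(\rho(\theta))$.*

*(c) For $z>0$,*
$$\frac{\Pr(Y_\varepsilon(I)>z)}{\rho(\theta)}\to\frac12\int_\varepsilon^{|I|}\frac{|I|-y}{y^2}\,e^{-z/(2y)}\,dy,\qquad\frac{\mathbb EY_\varepsilon(I)}{\rho(\theta)}\to\int_\varepsilon^{|I|}\frac{|I|-y}{y}\,dy.$$

*Proof.* For disjoint $J,J'$, the fields $\pm X(J)\pm X(J')$ have variance $2$. By the Borell–TIS inequality, they exceed $2\sqrt{\theta-1}$ on a compact parameter set with probability at most $e^{-(1-o(1))\theta}$. This proves (b).

The same bound applies to $X(J)-X(J')$ for arbitrary pairs, since correlations are nonnegative. Exceedances of both signs are thus negligible, and the event $\{\sup_{\mathcal K}X^2>\theta\}$ has twice the asymptotic probability in (7).

The law of $M(x,t)$ does not depend on $x$ or $t$. For large $\theta$ and all $z\ge0$, we have $\rho(\theta+z)\le\rho(\theta)e^{-z/4}$. This gives the first claim of (a). For each dyadic $t$, the intervals in $(0,1]$ with length in $[t/2,t]$ are covered by $C/t$ of the windows defining $M(\cdot,t)$. Summing over windows and scales gives the other two claims.

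For (c), divide the range of lengths into finitely many short segments. The integral in (7) is additive. By inclusion–exclusion, exceedances of $\theta$ in two different segments therefore have joint probability $o(\rho(\theta))$. On each segment, bound the threshold $\theta+z/y$ above and below by constants, and use $\rho(\theta+w)/\rho(\theta)\to e^{-w/2}$. Refining the segments gives the first limit. Dominated convergence in $z$ gives the second. □

### B.2 The cost of a cut

The function $Q_\lambda(I)$ is superadditive, is independent over disjoint intervals, and has the law of $|I|Q_{\lambda|I|}$. Doob's inequality gives
$$\mathbb E\sup_{J\subset(x,x+t]}Z_\lambda(J)^8\le Ct^4\qquad(\lambda t\ge1).\tag{8}$$
Put
$$\Delta_\lambda=Q_\lambda-Q_\lambda((0,\tfrac12])-Q_\lambda((\tfrac12,1]),\qquad\text{so that}\qquad\mathbb E\Delta_\lambda=v(\lambda)-v(\lambda/2).$$
We have $0\le\Delta_\lambda\le\sup_JZ_\lambda(J)^2$, and $Q_\lambda$ is bounded in $L^2$ for $\lambda\in[1,2]$. Induction gives $\mathbb EQ_\lambda^2\le C(1+L)^2$.

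Let $Q_\lambda^t(I)$ be the supremum restricted to lengths at most $t$, and write $Q_\lambda^t=Q_\lambda^t((0,1])$. For dyadic $t$, let $S_t$ be the sum of $Q_\lambda(I)$ over the $1/t$ grid intervals of length $t$. Thus $\mathbb ES_t=v(\lambda t)$. Let $h$ be the largest dyadic number not exceeding $L^{-20}$. From now on,
$$\theta=\theta_\lambda=v(\lambda h),\qquad\rho=\rho(\theta).$$

Lewko & Lewko (2015) prove that, for $N$ i.i.d. centered variables with unit variance and a finite moment of order above two, the maximal sum of squared block sums is almost surely $(2+o(1))N\ln\ln N$. Apply this to the unit increments of $Z$. Fatou's lemma yields $\theta\ge(2-o(1))\ln L$, and so $\rho\le L^{-1+o(1)}$.

In the Brownian model let $W=Z_\lambda$. In the Poisson model, Komlós et al. (1975–76) provide a Brownian motion $W$ with $\sup_{J\subset(0,1]}|Z_\lambda(J)-W(J)|\le\lambda^{-1/3}$, except with probability $O(1/\lambda)$.

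Let $\mathcal R$ be the event that this approximation holds and that, for all $J\subset(0,1]$,
$$|S_h-\theta|\le L^{-4},\qquad Q_\lambda^h(J)\ge\theta|J|-L^{-4},\qquad|Z_\lambda(J)^2-W(J)^2|\le L^{-4}.\tag{9}$$
Then $\Pr(\mathcal R^c)=O(L^{-8})$. Indeed, $\operatorname{Var}S_h\le ChL^2$. By Kolmogorov's inequality, all centered partial sums of its terms are at most $L^{-5}$ in absolute value, except with probability $O(L^{-8})$. The grid intervals inside $J$ cover all but $2h$ of it, which gives the first two claims in (9). The third follows when $\sup_{[0,1]}|W|\le L$.

Call $J\subset(0,1]$ *high* if $|J|\ge L^{-3}$ and $X(J)^2>\theta-1$. On $\mathcal R$, an interval of length at least $L^{-3}$ that is not high satisfies $Z_\lambda(J)^2<Q_\lambda^h(J)$. It can therefore be replaced by short intervals. Lemma B.1(a) gives
$$\Pr(Q_\lambda\ne Q_\lambda^t)\le C\rho/t+O(L^{-8})\qquad(L^{-3}\le t\le1).\tag{10}$$

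The cost of cutting at $x$ is
$$D(x,t)=\sup_J\big(Z_\lambda(J)^2-Q_\lambda(J^-)-Q_\lambda(J^+)\big)_+.$$
Here $J\subset(0,1]$ has length at most $t$ and has $x$ in its interior, and $J^\pm$ are its two parts. Superadditivity gives, for dyadic $t$,
$$\Delta_\lambda\le D(\tfrac12,1),\qquad0\le Q_\lambda^t-S_t\le\sum_{x\in t\mathbb Z\cap(0,1)}D(x,t).\tag{11}$$

**Lemma B.2.** *Uniformly in $x$ and $t\le1$, for $q\in\{\frac12,1,2\}$,*
$$\mathbb ED(x,t)^q\le C\big(t^q\rho+L^{-3/2}\big).\tag{12}$$
*Moreover, $0\le v(\lambda)-\theta\le L^{-1+o(1)}$, $\theta\sim2\ln L$, and $\rho=L^{-1+o(1)}$.*

*Proof.* On $\mathcal R$, an interval with $|J|\ge L^{-3}$ contributes at most $|J|(X(J)^2-\theta+1)_+$. This is bounded by
$$D^*(x,t)=\sup_{j\ge0}\,2^{-j}t\,\big(M(x,2^{-j}t)-\theta+1\big)_+.$$
Summing over $j$ in Lemma B.1(a) gives $\mathbb ED^*(x,t)^q\le Ct^q\rho$. By (8), shorter intervals contribute $O(L^{-3q})$ to the moment. The event $\mathcal R^c$ contributes $O(L^{-4})$, by (8) and Cauchy–Schwarz. This proves (12).

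By (11), $v(\lambda)-v(\lambda/2)\le L^{-1+o(1)}$. Summing $O(\ln L)$ such increments bounds $v(\lambda)-\theta$. Consequently,
$$v(\lambda)-v(\lambda/2)\le C\big(\rho(v(\lambda))+L^{-3/2}\big).$$
Fix $\eta\in(0,1)$. Whenever $v(\lambda)>(2+\eta)\ln L$, this increment is $O(L^{-1-\eta/3})$, which is summable over successive halvings of $\lambda$. Halve $\lambda$ until that inequality fails or $\lambda$ is bounded. This shows that $v(\lambda)\le(2+\eta)\ln L+O_\eta(1)$, and the remaining claims follow. □

### B.3 One interval accounts for the excess

The next lemma is the main step. Its exceptional event is small even compared with $\rho$.

**Lemma B.3.** *Fix a dyadic $\varepsilon<\frac12$ and $\eta>0$. Then*
$$\mathbb E(Q_\lambda^\varepsilon-\theta)^2\le(C\varepsilon+o(1))\rho.\tag{13}$$
*There is an event $\mathcal G$ with $\Pr(\mathcal G^c)\le(C\varepsilon/\eta^2+o(1))\rho$ on which no two high intervals of length at least $\varepsilon$ are disjoint, and*
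$$\big|Q_\lambda(I)-\theta|I|-Y_\varepsilon(I)\big|\le\eta\tag{14}$$
*for $I=(0,1]$ and for each of its halves.*

*Proof.* For dyadic $t\in(h,\varepsilon]$, the difference $S_t-S_{t/2}$ is a sum of $1/t$ independent copies of $t\Delta_{\lambda t}$. Lemma B.2 gives $\theta_{\lambda t}=\theta+o(1)$ uniformly in these $t$, and hence $\mathbb E\Delta_{\lambda t}^2\le C\rho$. The difference thus has variance at most $Ct\rho$. Adding standard deviations, including that of $S_h$, we find
$$\operatorname{Var}S_\varepsilon\le(C\varepsilon+o(1))\rho.$$
Also $(\mathbb ES_\varepsilon-\theta)^2\le L^{-2+o(1)}=o(\rho)$.

In the sum (11) with $t=\varepsilon$, terms at non-adjacent grid points are independent. By (12), the sum has mean $O(\rho)$ and variance at most $(C\varepsilon+o(1))\rho$. This proves (13).

Let $\mathcal G$ be the event that $\mathcal R$ holds, that $Q_\lambda^\varepsilon\le\theta+\eta/2$, and that no two high intervals of length at least $\varepsilon$ are disjoint. Its probability is as claimed, by (13) and Lemma B.1(b).

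On $\mathcal G$, superadditivity and (9), applied to the complement of $I$, give
$$Q_\lambda^\varepsilon(I)\le\theta|I|+\eta/2+L^{-4}.$$
By superadditivity again, every family in $I$ satisfies
$$\sum_JZ_\lambda(J)^2\le Q_\lambda^\varepsilon(I)+\sum_{|J|>\varepsilon}\big(Z_\lambda(J)^2-Q_\lambda^\varepsilon(J)\big).$$
Only high intervals give positive terms in the last sum. There is at most one of them, and it contributes at most $Y_\varepsilon(I)+2L^{-4}$. This proves the upper bound in (14).

For the lower bound, take any $J\subset I$ with $|J|\ge\varepsilon$, or none, and fill the rest of $I$ using (9). This gives $Q_\lambda(I)\ge\theta|I|+Y_\varepsilon(I)-3L^{-4}$. □

### B.4 Proof of part (i)

Let $Y'=Y_\varepsilon((0,1])-Y_\varepsilon((0,\frac12])-Y_\varepsilon((\frac12,1])$. By Lemma B.1(c),
$$\frac{\mathbb EY'}\rho\to\int_\varepsilon^1\frac{1-y}y\,dy-2\int_\varepsilon^{1/2}\frac{1/2-y}y\,dy=\ln2-\varepsilon.$$

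On $\mathcal G$ we have $|\Delta_\lambda-Y'|\le3\eta$. At most one half has positive $Y_\varepsilon$, so also $0\le Y'\le D^*(\frac12,1)$. Therefore
$$\mathbb E\big[|\Delta_\lambda-Y'|;\mathcal G\big]\le\sqrt{3\eta}\ \mathbb E\big[D(\tfrac12,1)^{1/2}+D^*(\tfrac12,1)^{1/2}\big]\le C\sqrt\eta\,\rho.$$
Both $\Delta_\lambda$ and $Y'$ have second moment at most $C\rho$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $(C\sqrt\varepsilon/\eta+o(1))\rho$.

Let $\lambda\to\infty$, then $\varepsilon\to0$, then $\eta\to0$. We obtain
$$v(\lambda)-v(\lambda/2)\sim(\ln2)\,\rho(v(\lambda)).$$
These increments tend to zero, and $(1/\rho)'\sim1/(2\rho)$ at infinity. Hence
$$\frac1{\rho(v(\lambda))}-\frac1{\rho(v(\lambda/2))}\to\frac{\ln2}2.$$
Summing over halvings gives
$$\rho\sim\rho(v(\lambda))\sim2/L.\tag{15}$$
By (4), this means $v(\lambda)=2\ln L+3\ln v(\lambda)-\ln(8\pi)+o(1)$. Substituting $v(\lambda)\sim2\ln L$ on the right gives
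$$v(\lambda)=2\ln L+3\ln\ln L-\ln\pi+o(1).\qquad\square$$

### B.5 Proof of part (ii)

The variable $Q_\lambda-S_h$ is nonnegative and has mean at most $L^{-1+o(1)}$. Markov's inequality and (9) give the first claim. Assume that claim, the event $\mathcal R$, and the following three events:

1. $X(J)^2\le3\theta/4$ whenever $|J|\ge L^{-1/2}$.
2. $X(J)^2\le4\theta$ whenever $|J|\ge L^{-3}$.
3. The union of all high intervals has length at most $L^{-7/8}$.

By Lemma B.1(a), the first two fail with probabilities at most $L^{-1/4+o(1)}$ and $L^{-1+o(1)}$. Covering by the same windows shows that the union in the third has expected length $O(\rho\ln L)$. That event thus fails with probability at most $L^{-1/8+o(1)}$.

Fix $|\zeta|\le A$. Suppose that $|J|\ge L^{-3}$ and $J$ is not high. For large $L$,
$$(Z_\lambda(J)+\zeta|J|)^2\le(\theta-\tfrac12)|J|.$$
This follows from event 1 when $|J|\ge L^{-1/2}$, and from $|\zeta|\sqrt{|J|}\le AL^{-1/4}$ otherwise.

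By (9), $J$ contains a family with lengths at most $h$ and sum of squares at least $(\theta-\frac14)|J|$. The drift changes the square root of this sum by at most $A\sqrt{h|J|}$. Replacing $J$ by that family therefore does not lower the value with drift. So for every $|\zeta|\le A$, including zero, we may restrict to families whose intervals are high or shorter than $L^{-3}$.

For such a family, the drift changes the sum of squares by at most
$$2A\sum_J|J||Z_\lambda(J)|+A^2\sum_J|J|^2.$$
The short intervals contribute $O(L^{-3/2}\sqrt\theta)$, by Cauchy–Schwarz. High intervals are shorter than $L^{-1/2}$ by event 1. By events 2 and 3, they contribute $O(\sqrt\theta\,L^{-1/4}L^{-7/8})$. The total is $o(L^{-11/10})$. □

### B.6 Proof of part (iii)

Combine (14) with Lemma B.1(c), and let $\varepsilon\to0$ and then $\eta\to0$. For $z>0$ we get
$$\frac{\Pr(Q_\lambda-\theta>z)}\rho\to H(z):=\frac12\int_0^1\frac{1-y}{y^2}\,e^{-z/(2y)}\,dy.$$
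The substitution $w=z/(2y)$ shows that $zH(z)\to1$ as $z\to0$.

By (9), $\Pr(Q_\lambda-\theta<-z)=o(\rho)$. For $z\le\frac14$, apply (10) and (13) at a dyadic scale comparable to $z$ to get
$$\mathbb E\big[(Q_\lambda-\theta)^2\wedge z^2\big]\le(Cz+o(1))\rho.$$
By monotonicity, all three estimates hold locally uniformly in $z>0$.

Choose a dyadic $t=t(\lambda)$ such that $R=Lt\to\infty$ sufficiently slowly. Up to a constant, $LS_t$ is a sum of $N=L/R$ independent copies of $\xi=R(Q_{\lambda t}-\theta_{\lambda t})$. By a diagonal choice of $R$, we may apply the three estimates at $\lambda t$ and $z/R$. Using (15), for every $z>0$,
$$N\Pr(\xi>z)\to\frac2z,\qquad N\Pr(\xi<-z)\to0,\qquad\limsup N\,\mathbb E[\xi^2\wedge z^2]\le Cz.$$

These are the classical conditions for a triangular array (Gnedenko & Kolmogorov, 1954). After centering, its row sums converge to the infinitely divisible law with Lévy measure $2z^{-2}dz$ on $(0,\infty)$ and no Gaussian part. Up to a shift, this law has Laplace transform $\exp(2\sigma\ln\sigma)$, so it is the law of $\Lambda$.

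It remains to replace $S_t$ by $Q_\lambda$. By (10), $Q_\lambda=Q_\lambda^t$ with probability $1-O(1/R)$. By (11), (12) and subadditivity of the square root,
$$\mathbb E\big(L(Q_\lambda^t-S_t)\big)^{1/2}\le\frac{C\sqrt L}t\Big(\frac{\sqrt t}L+L^{-3/2}\Big)=C\big(R^{-1/2}+R^{-1}\big)\to0.$$
Hence $L(Q_\lambda-S_t)\to0$ in probability, which completes the proof of Theorem A.1. □
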